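# Efficient Balanced Random Projection Trees with Optimal Packing for Data of Low Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we construct a random projection tree with simultaneous guarantees on its height, the shrinkage of its cells and their packing. This answers a question of Dhesi and Kar (2010). The usual way to balance such a tree is to interleave median splits, which, as we show, destroys packing already in the plane. We instead interleave spherical splits with a heavy-tailed random radius. For $n$ points of doubling dimension $d$ in $\mathbb R^D$, our tree has height $O(\log n)$ and shrinks a cell by a factor $s$ within $O(d\log s)$ levels. In expectation, at most $(CR/r)^d$ disjoint cells of diameter greater than $r$ meet the data in a ball of radius $R\ge r$. All constants are absolute, and the first two orders and the packing exponent are optimal. The tree has no tuning parameter and is built in expected time $O(nD\log n)$. It supports $(1+\varepsilon)$-approximate nearest neighbor search with $C^d\log n+(C/\varepsilon)^d$ expected cell visits, and regression at the minimax rate $n^{-2/(2+d)}$ with no logarithmic factor.

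## I. Introduction

In spatial partitioning, a set of $n$ points in $\mathbb R^D$ is divided recursively into cells, and a query is answered from the cells near it [1]. Such trees are used for nearest neighbor search, regression, clustering and quantization. Their analysis rests on three guarantees:

- **height:** every path from the root is short;
- **shrinkage:** a few levels reduce the diameter of a cell by a given factor $s$;
- **packing:** few disjoint cells of diameter greater than $r$ meet a ball of radius $R$.

The BBD tree [2] and the BAR tree [3] provide all three, with bounds governed by the ambient dimension $D$. In learning problems, $D$ is usually large, while the data may have a small intrinsic dimension $d$.

Dasgupta and Freund introduced the random projection tree RPTree-Max for this situation [4]. It halves the data diameter of a cell within $O(d\log d)$ levels, where $d$ is the doubling dimension. In [5], other splitting rules were analyzed under a local covariance condition. Halving bounds were proved for randomly rotated $k$-d trees in [6], and for random cut trees on data of low affine dimension in [7]. Search with $k$-d trees was recently revisited in [8], where the case of low intrinsic dimension is left open. In [9], random projection splits were interleaved with median splits. This gives logarithmic height and a regression rate with exponent $2/(2+O(d\log d))$, but no packing guarantee.

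Hierarchies of nets offer a different route, which applies in any doubling metric. They give fast approximate search after $2^{O(d)}n\log n$ preprocessing [10], and the optimal regression exponent when combined with kernel smoothing [11]. However, a node of such a hierarchy can have $2^{\Theta(d)}$ children.

The closest work to ours is that of Dhesi and Kar [12]. For RPTree-Max, they proved shrinkage within $O(d\log s\log(sd))$ levels and a packing bound of $(R/r)^{O(d\log d\log(dR/r))}$. The height of that tree can be linear in $n$, which prevents the standard applications of packing. They asked whether some augmentation of it has small height, preferably polylogarithmic in $n$, while keeping both of the other guarantees.

We answer this question positively, with all three guarantees of optimal order. We keep the pairs-of-balls strategy of [4]. Our spherical splits descend from the shrink nodes of [2], the distance splits of [4] and the randomly centered balls of [10]. Charging the cutting of a ball to its capture is familiar from probabilistic metric decompositions [13]. The main new tool is a multiplicative weight on the paths of the tree, which turns a chaining argument [14] into a branching process estimate.

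## II. Preliminaries

### A. Problem definition

Norms are Euclidean and balls $B(x,r)$ are closed. We write $N(Y,r)$ for the least number of balls of radius $r$ that cover $Y$. The letter $C$ denotes an absolute constant that may change from line to line. We do not optimize constants.

**Definition 1.** Let $d\ge1$ and $\kappa\ge2$. A set $\mathcal X\subset\mathbb R^D$ is *$(\kappa,d)$-homogeneous* if
$$N(\mathcal X\cap B(x,R),r)\le(\kappa R/r)^d\qquad\text{for all }x\in\mathbb R^D,\ 0<r\le R .$$

A set of doubling dimension $d$ satisfies this with $\kappa=2$, and a $d$-dimensional affine subspace with $\kappa=3$. A compact smooth $d$-dimensional submanifold satisfies it with some finite $\kappa$. Throughout, $\mathcal X$ is $(\kappa,d)$-homogeneous, and the data set $S\subset\mathcal X$ has $n\ge2$ points.

Each node of a binary partition tree is a region $A\subset\mathbb R^D$, called a *cell*. The root is $\mathbb R^D$. As in [4], [12], the *diameter* $\Delta(A)$ is that of $S\cap A$, and it is zero if $A$ holds no data. A cell counts as its own ancestor and descendant.

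- $\mathcal F(A,R)$ is the family of highest descendants of $A$ with diameter at most $R$. We write $\mathcal F(R)$ when $A$ is the root.
- For $Y\subset\mathcal X$, $\operatorname{pk}(Y,R)$ is the largest number of disjoint cells of diameter greater than $R$ that meet $Y$.

The packing problem of [12] is the case where $Y$ is the data in a ball.

If $A$ holds data, let $x_A$ be its first data point and let $\rho_A=\max_{y\in S\cap A}\|y-x_A\|$. Then $\Delta(A)/2\le\rho_A\le\Delta(A)$. The split of RPTree-Max, which we call a *projection split*, is as follows.

1. Draw $g$ uniformly from the sphere of radius $\sqrt D$ about the origin.
2. Let $m_A$ be the lower median of the values $\langle g,y\rangle$, $y\in S\cap A$.
3. Draw $t$ uniformly from $[m_A-6\rho_A,\,m_A+6\rho_A]$, and divide $A$ according to whether $\langle g,x\rangle\le t$.

The variable $\langle g,v\rangle$ is symmetric, and its moment of order $2k$ is
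$$(2k-1)!!\,\|v\|^{2k}\,\frac{D^k}{D(D+2)\cdots(D+2k-2)}.$$
Hence
$$\mathbb E\langle g,v\rangle^2=\|v\|^2,\qquad \mathbb E\langle g,v\rangle^4\le3\|v\|^4,\qquad \mathbb Ee^{\langle g,v\rangle}\le e^{\|v\|^2/2}.\tag{1}$$

### B. Median Splits vs Distance Splits

A *median split* is a projection split with $t=m_A$. Using one at every other level forces logarithmic height. However, median hyperplanes keep passing through a heavy cluster, and they leave many large cells attached to it.

**Proposition 1.** For every $M\ge3$, there is a finite $S\subset\mathbb R^2$ with the following property. With probability at least $1/2$, the tree that alternates median and projection splits has $\operatorname{pk}(S\cap B(0,1),1)\ge M$.

*Proof.* Take equally spaced unit vectors $v_1,\dots,v_M$. Choose $k$ with $M^2(1-2/M)^k\le1/4$, and put $m=M(k+1)$. For a large $\Gamma$, let $S$ consist of the $m$ points $\Gamma^iv_l$, $1\le i\le k+1$, and a cluster of $2^{k+2}(m+1)$ points in $B(0,1/\Gamma)$.

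A round consists of one split of each kind. We claim that, outside an event of probability $O(kM^2/\Gamma)$, the following holds for all $l$ and all $i\le k$. After $i$ rounds, one cell contains $\Gamma v_l,\dots,\Gamma^{k+1-i}v_l$ and at least $(2^{k+2-i}-2)(m+1)$ cluster points.

Consider the next round for such a cell. The projection split has $\rho_A\ge\Gamma^{k+1-i}/4$, so its line meets $B(0,\Gamma^{k-i})$ with probability $O(1/\Gamma)$. The median split leaves at least $q/2-m-1$ of the cell's $q$ cluster points on each side, so $|t|\le\sqrt2/\Gamma$. Except with probability $O(M/\Gamma)$, all $|\langle g,v_l\rangle|$ exceed $\sqrt2/\Gamma$. Each ray then goes to the side given by the sign of $\langle g,v_l\rangle$. This proves the claim by induction.

Two rays in a common cell receive different signs with probability at least $2/M$. For large $\Gamma$, the points $\Gamma v_l$ therefore lie in $M$ different cells after $k$ rounds, each holding a cluster point, with probability at least $1/2$. These cells have diameter greater than $1$. ∎

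A small sphere around the cluster avoids this problem, because only one of its two sides is large.

## III. The Algorithm

We begin with the root at depth zero and process each cell $A$ as follows.

1. If $A$ holds at most one data point, it is a leaf.
2. Otherwise, if its depth is odd, we apply a projection split.
3. Otherwise, we apply a *distance split*. We draw $p$ uniformly from $S\cap A$. We let $\lambda(p)$ be the least radius for which $B(p,\lambda(p))$ holds more than half of $S\cap A$. We draw $\xi$ uniformly from $(0,1]$ and set
$$t=\lambda(p)/\xi .$$
The *inner* child is $A\cap B(p,t)$, and the *outer* child is $A\setminus B(p,t)$.
4. We process both children with fresh randomness.

**Remark 1.** The algorithm uses neither $d$ nor $\kappa$. With linear-time selection, each level costs $O(nD)$ operations.

**Remark 2.** The cells need not be convex. Every split is nevertheless a linear threshold in the features $(x,\|x\|^2)$.

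**Remark 3.** Given $p$, the radius satisfies $\mathbb P(t\ge z)=\min\{1,\lambda(p)/z\}$. This tail has no cutoff, so a sphere that may cut a small distant ball is much more likely to capture it whole.

In any statement about the descendants of a cell $A$, probabilities are conditional on the splits above $A$. We first record a version of the separation estimate of [4].

**Lemma 1.** If $b,b'\in B(x_A,5\rho_A/4)$, the hyperplane of a projection split of $A$ separates them with probability at least $\|b-b'\|/(96\rho_A)$.

*Proof.* At least half of the points $y\in S\cap A$ satisfy $|\langle g,y-x_A\rangle|\ge|m_A-\langle g,x_A\rangle|$. By (1), $\mathbb E(m_A-\langle g,x_A\rangle)^2\le2\rho_A^2$.

For $\theta\in[0,1]$, let $G_\theta$ be the event $|\langle g,(1-\theta)b+\theta b'\rangle-m_A|\le6\rho_A$. The inequalities of Minkowski and Chebyshev give $\mathbb P(G_\theta^c)^{1/2}\le(5/4+\sqrt2)/6$.

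Put $Z=\langle g,b-b'\rangle$. By (1) and Hölder's inequality, $\mathbb E|Z|\ge\|b-b'\|/\sqrt3$. By Cauchy–Schwarz, the separation probability is
$$\frac1{12\rho_A}\int_0^1\mathbb E\big[|Z|\mathbf 1_{G_\theta}\big]d\theta\ \ge\ \frac{\|b-b'\|}{12\rho_A}\Big(\frac1{\sqrt3}-\frac{5/4+\sqrt2}{6}\Big).$$
The last bracket exceeds $1/8$. ∎

## IV. Height, Shrinkage and Packing Analysis

**Lemma 2.** The height $H$ satisfies $\mathbb P(H>2k)\le n^2e^{-k/12288}$ for every integer $k\ge0$. In particular, the tree is almost surely finite.

*Proof.* Consider a cell of even depth with $m\ge2$ points. Let $\lambda_*>0$ be the least value of $\lambda(\cdot)$ over these points, attained at $p_*$.

With probability at least $1/4$, we have $p\in B(p_*,\lambda_*)$ and $\xi\ge1/2$. Then $\lambda(p)\le2\lambda_*$. The inner child holds more than $m/2$ points and has diameter at most $8\lambda_*$.

Fix a data point $x$ in the inner child. Since $\lambda(x)\ge\lambda_*$, at least $m/2$ points $y$ of the cell satisfy $\|x-y\|\ge\lambda_*$. Such a point either lies in the outer child or, by Lemma 1, is separated from $x$ at the next level with probability at least $1/768$.

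Thus two levels separate at least $m^2/12288$ ordered pairs in expectation. The expected number of ordered pairs of distinct points that share a cell at depth $2k$ is therefore at most $n^2(1-1/12288)^k$. ∎

From now on, $K=10^5$ and $c=10^{-3}$. The following weights are used only in the analysis.

**Definition 2.** A *probe* is a triple $(a,r,w)$ with anchor $a\in\mathbb R^D$, radius $r>0$ and $w\in B(0,1)$. It gives a factor to each child of each split.

- For a projection split, let $z=t-\langle g,a\rangle$. The child on the same side of the hyperplane as $a$ gets the factor $1$. With $\operatorname{sgn}0=1$, the other child gets
$$\psi=\exp\Big(\operatorname{sgn}(z)\langle g,w\rangle-\frac{|z|}{3r}\Big).$$
- For a distance split, let $u=\max\{\|a-p\|+r,\ Kr/2\}$. The outer child gets $\mathbf 1\{t<u\}$, and the inner child gets $\mathbf 1\{t\ge u-2r\}$.

The *weight* $W_{a,r,w}(A,A')$ is the product of the factors on the path from $A$ to its descendant $A'$. We say that $A'$ *reaches* $B(a,r)$ from $A$ if all distance factors on this path equal $1$ and some point of $\mathcal X\cap B(a,r)$ lies in all halfspaces of the path.

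The two factors of any split sum to at least $1$. Moreover,
$$\Delta(A')>Kr\ \text{ and }\ A'\cap\mathcal X\cap B(a,r)\ne\emptyset\quad\Longrightarrow\quad A'\text{ reaches }B(a,r).\tag{2}$$
Indeed, an outer step on the path has $t<\|a-p\|+r\le u$. An inner step has $t\ge\|a-p\|-r$ and $2t\ge\Delta(A')>Kr$, so $t\ge u-2r$.

**Lemma 3.** For every $a$ and $r$, there is a probability measure $\pi$ on $B(0,1)$, depending only on $a$, $r$ and $\mathcal X$, such that
$$\int W_{a,r,w}(A,A')\,\pi(dw)\ge\kappa^{-6d}$$
whenever $A'$ reaches $B(a,r)$ from $A$.

*Proof.* We may assume that $\mathcal X\cap B(a,r)$ is nonempty. For $j\ge1$, cover it by at most $(\kappa2^j)^d$ balls of radius $2^{-j}r$, with set of centers $\mathcal N_j$. Put $\mathcal N_0=\{a\}$ and
$$L_j=B(0,1)\cap\Big\{\frac{2^j(b-b')}{3r}:\ b\in\mathcal N_j,\ b'\in\mathcal N_{j-1}\Big\}.$$
Then $|L_j|\le(\kappa2^j)^{2d}$. Let $\pi=\sum_{j\ge1}2^{-j}\operatorname{Unif}(L_j)$.

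Let $x\in\mathcal X\cap B(a,r)$ lie in all halfspaces of the path. Choose $b_j\in\mathcal N_j$ within $2^{-j}r$ of $x$. Then $w_j=2^j(b_j-b_{j-1})/(3r)$ belongs to $L_j$, and
$$\frac{x-a}{3r}=\sum_{j\ge1}2^{-j}w_j .$$

Whenever the path takes the side opposite to $a$, we have $\operatorname{sgn}(z)\langle g,x-a\rangle\ge|z|$. Hence the affine function $w\mapsto\ln W_{a,r,w}(A,A')$ is nonnegative at $(x-a)/(3r)$. Writing $W_j$ for the weight at $w_j$, we obtain $\sum_j2^{-j}\ln W_j\ge0$. By Jensen's inequality,
$$\int W\,d\pi\ \ge\ \sum_j2^{-j}\frac{W_j}{(\kappa2^j)^{2d}}\ \ge\ \exp\Big(-2d\sum_j2^{-j}\ln(\kappa2^j)\Big)=(4\kappa)^{-2d}\ge\kappa^{-6d}.\qquad∎$$

The dimension is thus paid for once along a whole path. The cost of a single split does not depend on it.

**Lemma 4.**

(a) At a projection split of $A$, a probe of radius $r$ has $\mathbb E\psi\le2r/\Delta(A)$. Now take at most three probes with radii at most $r$, multiply their factors, and sum over the two children. The expectation of this sum is at most
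$$\mathbb P(\text{all anchors lie on one side})+50r/\Delta(A).$$

(b) At a distance split, both factors of a probe equal $1$ exactly on the event $E=\{u-2r\le t<u\}$. Let $F=\{u\le t<2u\}$. Conditionally on $p$,
$$\mathbb P(E)\le2r/u\qquad\text{and}\qquad\mathbb P(E)\le(8r/u)\,\mathbb P(F).$$

*Proof.* (a) Given $g$, the density of $t$ is at most $1/(6\Delta(A))$. Integrating over $z\ge0$ and $z<0$ and using (1), we get
$$\mathbb E\psi^q\le\frac{e^{q^2/2}}{q}\cdot\frac r{\Delta(A)},\qquad q=1,2,3 .$$
The sum over the children is at most
$$\mathbf 1\{\text{all anchors lie on one side}\}+\sum_{J\ne\emptyset}\prod_{i\in J}\psi_i ,$$
where $J$ ranges over subsets of the probes. Apply Hölder's inequality to each product, and note that $3e^{1/2}+3e^2/2+e^{9/2}/3<50$.

(b) The function $z\,\mathbb P(t\ge z)$ is nondecreasing. Hence $\mathbb P(t\ge u)\ge(1-2r/u)\,\mathbb P(t\ge u-2r)$, which gives the first bound.

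Write $\lambda=\lambda(p)$. If $\lambda\ge u$, then $E$ is empty. Otherwise $\mathbb P(F)=\lambda/(2u)$ and, since $u\ge4r$,
$$\mathbb P(E)\le\frac\lambda{u-2r}-\frac\lambda u\le\frac{4r\lambda}{u^2}.\qquad∎$$

**Lemma 5.** Let $\Delta(A)\le R$. Let $\mathcal D_k$ be the set of cells $k$ levels below $A$ with diameter greater than $R/2$. Let $W$ be either the constant $1$ or the weight of a probe of radius at most $R/(2K)$. Then
$$\mathbb E\sum_{A'\in\mathcal D_k}W(A,A')\le\kappa^{51d}e^{-ck}.$$

*Proof.* Put $\tau=R/(2K)$. Cover $S\cap A$ by at most $(2K\kappa)^d\le\kappa^{19d}$ balls of radius $\tau$. Every cell of $\mathcal D_k$ holds data from two of these balls whose centers are at least $R/2-2\tau\ge R/4$ apart.

Fix such a pair of centers $b_1,b_2$. Call a descendant of $A$ *tracked* if its diameter exceeds $R/2$ and it holds data from both balls. Within the subtree of $A$, the ancestors of a tracked cell are tracked. For $w_1,w_2\in B(0,1)$, let $Y_k(w_1,w_2)$ be the sum of
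$$W\cdot W_{b_1,\tau,w_1}\cdot W_{b_2,\tau,w_2}$$
over the tracked cells $k$ levels below $A$.

At a projection split of a tracked cell $A'$, we have $R/4<\rho_{A'}\le R$. Both centers lie within $\rho_{A'}+\tau\le5\rho_{A'}/4$ of $x_{A'}$. By Lemmas 1 and 4(a), the level multiplies $\mathbb EY_k$ by at most $1-1/384+50/K$.

At a distance split, all factors are $0$ or $1$. Both children can contribute only if $t>R/4$ and the event $E$ occurs for the probe at $b_1$. This forces $u>R/4$. By Lemma 4(b), the level multiplies $\mathbb EY_k$ by at most $1+4/K$.

The two kinds of level alternate, and $1/384-54/K>2c$. Hence $\mathbb EY_k\le2e^{-ck}$.

By (2), every tracked cell reaches both balls. By Lemma 3, the sum of $W$ over the tracked cells at level $k$ is at most $\kappa^{12d}\iint Y_k\,d\pi_1d\pi_2$. Summing over at most $\kappa^{38d}$ pairs and using $2\le\kappa^d$ proves the lemma. ∎

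The next lemma is the center of the argument. Its bound does not depend on the number of scales between $\Delta(A)$ and $r$.

**Lemma 6.** Fix a cell $A$ and a ball $B(a,r)$. Let $Q$ be the largest number of disjoint descendants of $A$ that have diameter greater than $Kr$ and reach $B(a,r)$ from $A$. Then $\mathbb EQ\le\kappa^{60d}$.

*Proof.* Put $r_0=Kr$, $h=d\ln\kappa$ and $U_j=\exp(54h(1-2^{-j}))$. The *scale* $j(A')$ of a cell is the least integer $j\ge0$ with $\Delta(A')\le2^jr_0$. Fix $w$ and write $W=W_{a,r,w}$. We claim that every cell $A$ satisfies
$$\mathbb E\sum_{A'\in\mathcal F(A,r_0)}W(A,A')\le U_{j(A)}.\tag{3}$$

We use induction on $j=j(A)$. For $j=0$, both sides equal $1$. For $j\ge1$, put $R=2^jr_0$ and $\eta=c2^{-j}$. Give each descendant of $A$ the value
$$v(A')=U_{\min\{j(A'),\,j-1\}}.$$

*One split.* Consider a cell of scale $j$. Let $V$ be the sum, over its two children, of factor times value. We show that
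$$\mathbb EV\le(1+\eta)U_{j-1}.\tag{4}$$
For a projection split, this follows from Lemma 4(a), because $\mathbb E\psi\le4\cdot2^{-j}/K\le\eta$.

For a distance split, condition on $p$. Let $i$ be the least integer with $4u\le2^ir_0$. Then $i\ge1$ and $r/u\le8\cdot2^{-i}/K$.

If $i\ge j-1$, Lemma 4(b) gives $\mathbb P(E)\le32\cdot2^{-j}/K\le\eta$. Since $V\le U_{j-1}(1+\mathbf 1_E)$, we obtain (4).

Now let $i\le j-2$. On $E\cup F$, the inner child has diameter at most $4u$, so its value is at most $U_i$. On $F$, the outer factor is zero. Therefore
$$V\le U_{j-1}+U_i\mathbf 1_E-(U_{j-1}-U_i)\mathbf 1_F .$$
Lemma 4(b) gives $\mathbb P(E)\le(64/K)2^{-i}\,\mathbb P(F)$. On the other hand,
$$U_{j-1}-U_i\ge U_{i+1}-U_i\ge27h\,2^{-i}U_i .$$
Since $27h\ge64/K$, we get $\mathbb EV\le U_{j-1}$. This proves (4).

*One scale.* Let $Z_k=\sum_{A'\in\mathcal D_k}W(A,A')$, with $\mathcal D_k$ as in Lemma 5. Let $M_k$ be the sum of $Wv$ over $\mathcal D_k$ and over the cells of $\mathcal F(A,R/2)$ at most $k$ levels below $A$. Then $M_0=U_{j-1}$, and (4) gives
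$$\mathbb EM_{k+1}\le\mathbb EM_k+\eta\,U_{j-1}\mathbb EZ_k .$$
For $k<k_0=\lceil51h/c\rceil$, we use $U_{j-1}Z_k\le M_k$. For $k\ge k_0$, we use Lemma 5, which gives $\sum_{k\ge k_0}\mathbb EZ_k\le2/c$. Thus, for every $k$,
$$\mathbb EM_k\le U_{j-1}\big(e^{\eta k_0}+2\eta/c\big)\le U_{j-1}\exp\big(2^{-j}(51h+c+2)\big)\le U_j ,$$
where the last step uses $h\ge\ln2$.

Since the tree is finite, $M_k$ eventually equals the sum of $Wv$ over $\mathcal F(A,R/2)$. By Fatou's lemma, this sum has expectation at most $U_j$. Applying the induction hypothesis to each cell of $\mathcal F(A,R/2)$ proves (3).

*Counting cells.* Let $\mathcal Q$ be any family of disjoint descendants of $A$ with diameters greater than $r_0$. The factors of each split sum to at least $1$. Hence, in every realization and for every $w$, the total weight of $\mathcal Q$ is at most that of $\mathcal F(A,r_0)$. If all cells of $\mathcal Q$ reach $B(a,r)$, Lemma 3 gives
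$$|\mathcal Q|\le\kappa^{6d}\int\sum_{A'\in\mathcal F(A,r_0)}W_{a,r,w}(A,A')\,\pi(dw).$$
The right side does not depend on $\mathcal Q$. By (3), its expectation is at most $\kappa^{60d}$. ∎

**Theorem 1.** The tree of Section III has the following properties, for every $\delta\in(0,1)$.

1. **Height.** With probability at least $1-\delta$, the height is at most $C\ln(n/\delta)$. The expected construction time is $O(nD\log n)$.
2. **Shrinkage.** Let $A$ be a cell and $s\ge2$. With probability at least $1-\delta$, every cell at least $C(d\ln\kappa\,\ln s+\ln(1/\delta))$ levels below $A$ has diameter at most $\Delta(A)/s$.
3. **Packing.** For every $Y\subset\mathcal X$ and $r>0$,
$$\mathbb E\operatorname{pk}(Y,r)\le\kappa^{78d}N(Y,r).$$
The same bound holds within the subtree of any cell. In particular, for $R\ge r$,
$$\mathbb E\operatorname{pk}(\mathcal X\cap B(x,R),r)\le(\kappa^{79}R/r)^d .$$

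*Proof.* Part 1 follows from Lemma 2 and Remark 1.

For part 2, let $|A'|$ denote the depth of $A'$ below $A$. If $\Delta(A)\le R$, each member of $\mathcal F(A,R/2)$ is either $A$ or a child of a cell in some $\mathcal D_k$. Lemma 5 gives
$$\mathbb E\sum_{A'\in\mathcal F(A,R/2)}e^{c|A'|/2}\le1+2\sum_{k\ge0}e^{c(k+1)/2}\kappa^{51d}e^{-ck}\le\kappa^{63d}.$$
Applying this conditionally $J=\lceil\log_2s\rceil$ times, we obtain
$$\mathbb E\sum_{A'\in\mathcal F(A,\,2^{-J}\Delta(A))}e^{c|A'|/2}\le\kappa^{63dJ}.$$
By Markov's inequality, with probability at least $1-\delta$, every cell in this sum has $|A'|\le(2/c)(63dJ\ln\kappa+\ln(1/\delta))$.

For part 3, cover $Y$ by at most $(\kappa K)^dN(Y,r)\le\kappa^{18d}N(Y,r)$ balls of radius $r/K$. Apply (2) and Lemma 6 to each ball. ∎

As in [12], shrinkage and packing are guaranteed for each given cell and each given ball. By Markov's inequality, the three properties hold together with any fixed probability less than $1$.

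**Corollary 1.** Within the subtree of any cell, the expected number of cells that meet $Y\subset\mathcal X$ and have diameter in $(R,2R]$ is at most $\kappa^{140d}N(Y,R)$.

*Proof.* The highest such cells are disjoint, so Theorem 1 bounds their expected number by $\kappa^{78d}N(Y,R)$. Being one of them is determined by the splits above the cell. By Lemma 5, each has at most $(2/c)\kappa^{51d}\le\kappa^{62d}$ descendants of diameter greater than $R$ in expectation. ∎

**Theorem 2.** The orders of the height and shrinkage bounds, and the packing exponent, are optimal for splits of any shape. Precisely, let $d$ be a positive integer and $R\ge2r$. There is a $(3,d)$-homogeneous set $S\subset B(0,R)$, with $(R/r)^d\le n\le(3R/r)^d$, such that every binary partition tree that isolates its points

- has height $H\ge\log_2n$;
- needs at least $d\log_2(s/2)$ levels to shrink the root by the factor $s=2R/r$;
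- has $\operatorname{pk}(S,r)\ge(n-1)/H$.

Hence no tree of polylogarithmic height has a packing exponent smaller than $d$.

*Proof.* Let $S$ be a maximal subset of $B(0,R)\subset\mathbb R^d$ with pairwise distances greater than $r$. Volume comparison gives the bounds on $n$. A cell has diameter at most $r$ exactly when it holds at most one point, which gives the first two claims.

At least $n-1$ cells hold two or more points. They lie on the root paths of the lowest such cells, and each path contains at most $H$ of them. The lowest such cells are disjoint, which gives the third claim. ∎

## V. Search and Regression Analysis

### A. Nearest neighbor search

A query $q\in\mathbb R^D$ asks us to minimize the Lipschitz function $x\mapsto\|q-x\|$ over $S$. We use priority search, as in [2]. We take the basic score from the optimization method of [15], in which both children inherit the Lipschitz lower bound computed at their parent.

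1. We start a list with the root, whose score is $0$. The best distance found so far is $\infty$.
2. We remove a cell $A$ with the lowest score $\sigma$. We stop if there is no such cell, or if the best distance is at most $(1+\varepsilon)\sigma$.
3. Otherwise we *open* $A$: we evaluate $\|q-x_A\|$, update the best point, and add the children of $A$ that hold data. Each receives the score $\|q-x_A\|-\rho_A$.
4. If $A$ has a distance split, we raise the inner score to at least $\|q-p\|-t$ and the outer score to at least $t-\|q-p\|$.
5. We return to Step 2.

**Theorem 3.** Let $0<\varepsilon\le1$. The search always returns a $(1+\varepsilon)$-approximate nearest neighbor. For every fixed $q$, the expected number of opened cells is at most
$$\kappa^{Cd}\ln n+(\kappa^C/\varepsilon)^d .$$

*Proof.* Take $\mathcal X=S$ and put $\ell=\operatorname{dist}(q,S)$. Each score is a lower bound on the distance from $q$ to the data of its cell. Until a nearest neighbor is evaluated, it lies in a listed cell, so the lowest score is at most $\ell$. This proves correctness. Together with the stopping rule, it also shows that every opened cell has score at most $\ell$.

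Call a cell *active* if one of its children is opened. It suffices to count active cells. An active cell satisfies
$$\|q-x_A\|\le\ell+\rho_A\qquad\text{and}\qquad\rho_A>\varepsilon\ell/2 .\tag{5}$$
The second inequality holds because the search did not stop at the child, so $\|q-x_A\|>(1+\varepsilon)(\|q-x_A\|-\rho_A)$.

If $\ell>0$, put $r=2\ell$. If $\ell=0$, choose $r>0$ with $Kr$ smaller than all interpoint distances.

*Small cells.* Active cells of diameter at most $Kr$ exist only if $\ell>0$. By (5), they meet $S\cap B(q,(1+2K)\ell)$ and have diameter greater than $\varepsilon\ell/2$. Summing Corollary 1 over the dyadic scales bounds their expected number by $(\kappa^C/\varepsilon)^d$.

*Core cells.* Call a cell *core* if its diameter exceeds $Kr$ and it reaches $B(q,r)$ from the root. The ancestors of a core cell are core. Hence there are at most $HQ$ core cells, where $Q$ is the variable of Lemma 6.

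Since $Q\le n$, we have $HQ\le H_0Q+n(H-H_0)^+$ for every $H_0\geq0$. With $H_0=C\ln n$, Lemmas 2 and 6 bound the expected number of core cells by $\kappa^{Cd}\ln n$.

*Remaining cells.* Consider an active cell of diameter greater than $Kr$. All its ancestors have scores at most $\ell<r$. By Step 4 and the argument for (2), all distance factors on its path equal $1$.

If this cell is not core, let $A'$ be its highest ancestor that is not core, and let $A$ be the parent of $A'$. Then $A$ is core and has a projection split, and the halfspaces of the path to $A'$ have no common point in $S\cap B(q,r)$. Call any child with data that arises in this way from a core cell an *exit*.

For an exit $A'$, put $\ell'=\operatorname{dist}(q,S\cap A')$. Then $\ell'>r\ge2\ell$. Some point of $S\cap B(q,r)$ lies in all halfspaces of the path to $A$, and the hyperplane of $A$ separates it from $A'$. Thus this hyperplane separates two points of $S\cap B(q,\ell')$.

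For a fixed $z>0$, if the hyperplane separates two points of $S\cap B(q,z)$, the child opposite to $q$ reaches $B(q,z)$ from $A$. Lemma 3, Lemma 4(a) and Markov's inequality give
$$\mathbb P(A\text{ has an exit with }\ell'\le z)\le2\kappa^{6d}z/\Delta(A).\tag{6}$$

By (5), an active descendant $A''$ of an exit satisfies $\ell'\le\|q-x_{A''}\|\le2\Delta(A'')$. If its diameter lies in $(R,2R]$, then $\ell'\le4R$ and $A''$ meets $S\cap B(q,4R)$. Combine (6) with Corollary 1, applied below the exit. The expected number of these cells under the exits of $A$ is at most $\kappa^{Cd}R/\Delta(A)$.

Summing over $R=2^{-i}\Delta(A)$, $i\ge1$, gives at most $\kappa^{Cd}$ remaining cells per core cell in conditional expectation. Adding the three contributions proves the theorem. ∎

The bound does not depend on the ratio of the largest to the smallest interpoint distance. In contrast to [10], the construction time has no factor $2^{O(d)}$.

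### B. Regression

Let $\mathcal X$ be closed with diameter at most $1$. Let $X\sim\mu$ take values in $\mathcal X$, let $Y\in[0,1]$, and suppose that $f(x)=\mathbb E[Y\mid X=x]$ is $L$-Lipschitz on $\mathcal X$. We use three independent samples of size $n$.

1. We build the tree on the set $S$ of inputs of the first sample.
2. On each cell of $\mathcal F(r)$, we let $\hat f_r$ be the average label of the second sample, or $0$ if there is none.
3. We let $\hat f$ minimize the squared error on the third sample among the $\hat f_r$ with $r=2^{-i}$, $0\le i\le\log_2n$.

A prediction follows one path of the tree, so its expected cost is $O(D\log n)$.

**Theorem 4.** Without knowledge of $d$, $\kappa$ or $L$,
$$\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\le\kappa^C(1+L^2)\,n^{-2/(2+d)} .$$

This order in $n$ is minimax optimal already for a $d$-dimensional cube [16].

*Proof.* We use two published results.

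- Suppose that a class of sets has at most $\Pi$ traces on any $2m$ points, and $m\ge8/\beta$. The probability that $m$ independent points miss some member of measure greater than $\beta$ is at most $2\Pi\,2^{-\beta m/2}$ [17].
- For labels and estimates in $[0,1]$, hold-out selection among $M$ estimates, using $n$ points, has expected error at most twice that of the best estimate plus $C(1+\ln M)/n$ [18, Theorem 7.1].

It therefore suffices to find one good value of $r$.

*From the sample to a new point.* For $0<R\le1$, let $p_R$ be the probability that the cell of $\mathcal F(R)$ containing a new point $X$ holds no point of $S$ within $2R$ of $X$. We claim that, for an absolute constant $C_0\ge143$,
$$p_R\le\kappa^{C_0d}R^{-d}\,\frac{\ln^3n}{n}.\tag{7}$$

Divide $\mathcal X$ into $N\le(\kappa/R)^d$ measurable parts $G_j$, each inside a ball of radius $R$. Choose $H_0=\lceil C\ln n\rceil$ with $\mathbb P(H>H_0)\le1/n$. We may assume $N\le n$ and $H_0\le n/2$, since otherwise (7) is trivial for large $C_0$.

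A *piece* is a nonempty set $A\cap G_j$ with $A\in\mathcal F(R)$. Unless $A$ is the root, its parent meets $G_j$ and has diameter greater than $R$. When $H\le H_0$, the number of pieces is therefore at most $\sum_j(1+2H_0\operatorname{pk}(G_j,R))$. By Theorem 1, this sum has expectation at most $3H_0\kappa^{78d}N$.

As in [9], we draw the directions in advance, one for each position in the tree. Fix a position of depth at most $H_0$, the sample indices of the centers on its path, and a part $G_j$. Condition on the directions and on these centers. Varying the thresholds and radii gives a class with at most $(2m+1)^{H_0}$ traces on $2m$ points. At least $n/2$ sample points remain independent of this class.

By a union bound, the probability that $H\le H_0$ and some piece of measure greater than $\beta$ misses $S$ is at most
$$2^{H_0+2}\,n^{H_0+1}(2n+1)^{H_0}\,2^{-\beta n/4}.$$
This is at most $1/n$ for $\beta=C\ln^2n/n$. In the event defining $p_R$, the piece containing $X$ misses $S$. Hence $p_R\le3H_0\kappa^{78d}N\beta+2/n$, which proves (7).

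*Bias and variance.* Condition on the tree. Let $\bar f$ be the $\mu$-average of $f$ on each cell of $\mathcal F(r)$. Let $y(X)$ be the point $x_A$ of the lowest ancestor $A$ of the cell of $X$ that holds data. Since $y(\cdot)$ is constant on cells,
$$\|\bar f-f\|^2\le L^2\,\mathbb E\|X-y(X)\|^2 .$$

If $n_A$ points of the second sample fall in a cell $A$ of positive measure, the mean squared difference between $\hat f_r$ and $\bar f$ on $A$ is at most
$$\mathbb E\frac{\mathbf 1\{n_A>0\}}{4n_A}+\mathbb P(n_A=0)\le\frac1{2n\mu(A)}+\frac1{en\mu(A)}\le\frac1{n\mu(A)} .$$
The size of $\mathcal F(r)$ is one more than the number of cells of diameter greater than $r$. Summing Corollary 1 over scales gives $\mathbb E|\mathcal F(r)|\le(\kappa^{143}/r)^d$. Therefore
$$\mathbb E\|\hat f_r-f\|^2\le L^2\,\mathbb E\|X-y(X)\|^2+\frac{(\kappa^{143}/r)^d}{n}.\tag{8}$$

*Choice of scale.* Put $r_n=2\kappa^{C_0}n^{-1/(d+2)}$. If $r_n>1$, take $r=1$. There is then one cell, and the error is at most $L^2+1/n\le L^2r_n^2+1/n$, as required.

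Otherwise, take the candidate $r\in[r_n,2r_n)$. The last term of (8) is at most $n^{-2/(d+2)}$.

Let $R\ge r$. If the cell of $\mathcal F(R)$ containing $X$ holds a data point within $2R$ of $X$, it also contains $y(X)$, so $\|X-y(X)\|\le3R$. Thus, with sums over $R=2^ir\le1$, $i\ge0$,
$$\mathbb E\|X-y(X)\|^2\le9r^2+36\sum_RR^2p_R .$$
By (7) and $d\ge1$,
$$\sum_RR^2p_R\le r^2\,2^{-d}n^{-2/(d+2)}\ln^3n\sum_R\frac Rr\le r^2\,2^{-d}n^{-1/(d+2)}\ln^3n\le Cr^2 .$$
Here we used $\sum_RR/r\le2/r\le n^{1/(d+2)}$ and $n^{-1/(d+2)}\ln^3n\le(3(d+2)/e)^3$.

Substituting into (8) gives the stated bound for $\hat f_r$. The additive cost of selection is $O(n^{-2/3})$, which is absorbed because $d\ge1$. ∎
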